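\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\tr}{{\rm tr}}
\newcommand{\sk}{{\rm sk}}
\newcommand{\sym}{{\rm sym}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\R}{{\mathbb R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Averaging Theorem for the
Networked Visual Motion Observer with Static Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the averaging theorem of Hatanaka and Fujita for the
networked visual motion observer.
We keep their hypotheses: cameras and targets are static, the targets differ
in position and orientation, pose errors are reconstructed exactly, the graph
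is fixed, balanced and strongly connected, and the target orientations and
initial estimates lie at angles less than $\pi/2$ from the average.
We first introduce a convex barrier energy, with which orientations satisfy
the same dissipation inequality as positions, up to a constant factor.
We then bound the total dissipation from below by one Cauchy--Schwarz
inequality.
The result is a single linear differential inequality, valid from the initial
time and for all positive gains.
It yields every case of the theorem, with a smaller ultimate bound and an
explicit exponential transient.
\end{abstract}

\section{Introduction}
\label{sec:1}

In a visual sensor network, cameras placed at different locations process
their own images and exchange the results.
Calibration and localization errors make them disagree on the pose of a
target, and it is then natural to estimate the average of the poses they see.
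Since orientations do not form a vector space, both the design and the
analysis of such estimators go beyond linear consensus theory.

The paper \cite{FKS07} presents a passivity-based pose observer for one
camera.
References \cite{IHFS09,HIFS12} give synchronization laws for rigid bodies,
building on the framework of \cite{CS06}.
Hatanaka and Fujita \cite{HF11} combine the two into the
{\it networked visual motion observer}.
Their main result \cite[Theorem 1]{HF11}, which we call the
{\it averaging theorem}, bounds the ultimate error between the estimates and
the Euclidean mean \cite{M02} of static targets in terms of a gain ratio $k$
and a graph parameter $W$.
The paper \cite{HNF12} treats cameras that do not see the target, for
undirected graphs and sufficiently small $k$.
More recent works on distributed averaging and optimization of rotations use
gradient tracking \cite{KTM23} or signum feedback \cite{WR26}, and hence
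concern other dynamics.

The only proof of the averaging theorem known to us is that of
\cite[Appendices A--D]{HF11}, which has four stages.
It first studies the largest individual orientation error, to confine the
estimates after a transient.
It next proves a coarse bound on the sum of the errors.
It then applies an eigenvalue perturbation theorem and treats the region where
neighbors disagree strongly.
Finally, it treats the remaining region, separately for positions and
orientations.

In this paper, we replace these stages by one inequality of the form
$\dot H\le -k_e(H-{\rm const})$, under the same hypotheses
(Assumptions \ref{ass:1} and \ref{ass:2} and the initial condition
(\ref{eqn:init}) below).
Two observations make this possible.
First, the confinement stage is needed in \cite{HF11} because the dissipation
on $SO(3)$ is weighted by the cosine of the angle between an estimate and the
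average.
We compose the usual energy with a convex function whose slope compensates for
this weight.
That function turns out to be a barrier, so it also keeps the estimates in the
admissible region.
Second, the visual and mutual dissipation terms have a uniform lower bound
when they are estimated together.
Thus the state space need not be divided into regions.

Several ingredients come from earlier work, and we prove each in the form we
need.
The trace inequality (\ref{eqn:trace}) is from \cite{IHFS09,HIFS12} and is
quoted as \cite[Lemma 6]{HF11}.
Summing individual energies over a balanced graph follows \cite{CS06}.
Counting tree paths and comparing the average with the estimate at the root
follow \cite[Appendix D]{HF11}; the counting is a form of the canonical path
method \cite{DS91}.
Convex Lyapunov functions for balanced linear consensus appear in \cite{M04},
and barrier Lyapunov functions are standard in constrained control
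\cite{TGT09}.
The closest relative of our energy is the truncated sum of errors in
\cite[Appendix A]{HNF12}, which is used there alongside the largest error in a
separate confinement lemma.
Our contribution is the particular energy (\ref{eqn:f}) and the joint bound of
Lemma \ref{lem:2}.
The tracking result for moving targets \cite[Theorem 2]{HF11} is a separate
statement and is not discussed here.

Section \ref{sec:2} describes the network and the average, and
Section \ref{sec:3} recalls the observer.
Section \ref{sec:4} states two lemmas and the theorem, whose proofs are in the
appendices.
Section \ref{sec:5} concludes the paper.

We close this section with notation.
The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius
norm for matrices, and in both cases $\psi(x,y):=\frac12\|x-y\|^2$.
For a square matrix $M$, let $\sym(M):=\frac12(M+M^T)$ and
$\sk(M):=\frac12(M-M^T)$, and write $M>0$ if $\sym(M)$ is positive definite.
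For $\omega\in\R^3$, $\hat\omega$ is the matrix of $z\mapsto\omega\times z$,
and $\vee$ inverts $\wedge$.
A pose $g=(p,R)\in SE(3)$ and a velocity $u=(v,\omega)\in\R^6$ are represented
by $g=\left[\begin{smallmatrix}R&p\\0&1\end{smallmatrix}\right]$ and
$\hat u=\left[\begin{smallmatrix}\hat\omega&v\\0&0\end{smallmatrix}\right]$.
For $R\in SO(3)$, let $\phi(R):=\tr(I_3-R)$, so that
$\psi(x,y)=\phi(x^Ty)$ for $x,y\in SO(3)$.
If $R$ is a rotation by $\theta\in[0,\pi]$, then $\sym(R)$ has eigenvalues
$1,\cos\theta,\cos\theta$. Hence
\begin{equation}
\lambda_{\min}(\sym(R))=\cos\theta=1-\phi(R)/2,
\label{eqn:eig}
\end{equation}
and the conditions $R>0$, $\phi(R)<2$ and $\theta<\pi/2$ are equivalent.

\section{Preparation for Visual Sensor Networks}
\label{sec:2}

Consider static cameras $\V:=\{1,\dots,n\}$, where camera $i$ observes a
target $o_i$.
Their poses in the world frame are $g_{wi}$ and $g_{wo_i}=(p_i,R_i)$, and the
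pose of $o_i$ in the frame of camera $i$ is $g_{io_i}:=g_{wi}^{-1}g_{wo_i}$.

\subsection{Communication}

Messages travel along the arcs of a digraph $G=(\V,\E)$, so that camera $i$
receives from $\N_i:=\{j\in\V\,|\,(j,i)\in\E\}$.

\begin{assumption}
\label{ass:1}
The digraph $G$ is time-invariant and strongly connected.
It is also balanced, i.e., each node has as many incoming as outgoing arcs.
\end{assumption}

Ignore the directions of the arcs and take a spanning tree $G_T$ with a root
$i_0$.
Let $P(i)$ be the set of edges on the tree path from $i_0$ to $i$, and let
$d_i:=|P(i)|$.
The graph parameter of \cite{HF11} is
\begin{equation}
W:=\min_{(G_T,i_0)}\ \max_{E\text{ edge of }G_T}\ \sum_{i:\,E\in P(i)}d_i.
\label{eqn:W}
\end{equation}
Note that $W\ge1$ when $n\ge2$.

\subsection{Average on $SO(3)$ and $SE(3)$}

The pose to be estimated is the Euclidean mean $(p^*,R^*)$ of the targets
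\cite{M02,HF11}, given by
\begin{equation}
p^*:=\arg\min_{p\in\R^3}\sum_{i\in\V}\psi(p,p_i),\qquad
R^*:=\arg\min_{R\in SO(3)}\sum_{i\in\V}\psi(R,R_i).
\label{eqn:mean}
\end{equation}
We use only the fact that $p^*$ and $R^*$ attain these minima.

\section{Networked Visual Motion Observer}
\label{sec:3}

For $g=(p,R)$, let $E_R(g):=(p,\sk(R)^\vee)\in\R^6$.
In the observer of \cite{HF11}, camera $i$ updates its estimate
$\bar g_{io_i}\in SE(3)$ by
\begin{equation}
\dot{\bar g}_{io_i}=\bar g_{io_i}\hat u_{ei},\qquad
u_{ei}=k_eE_R(\bar g_{io_i}^{-1}g_{io_i})
+k_s\sum_{j\in\N_i}E_R(\bar g_{io_i}^{-1}g_{wi}^{-1}g_{wj}\bar g_{jo_j}),
\label{eqn:nvmo}
\end{equation}
with a visual feedback gain $k_e>0$ and a mutual feedback gain $k_s>0$.
We put $k:=k_e/k_s$.
The error $E_R(\bar g_{io_i}^{-1}g_{io_i})$ is reconstructed from image data.
As in the analysis of \cite{HF11}, we take this reconstruction to be exact.

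Let $(\bar p_i,\bar R_i):=g_{wi}\bar g_{io_i}$ be the estimate in the world
frame.
Multiplying (\ref{eqn:nvmo}) from the left by the constant $g_{wi}$, we obtain
two decoupled systems of the common form
\begin{equation}
\dot x_i=k_e\Gamma(x_i,y_i)+k_s\sum_{j\in\N_i}\Gamma(x_i,x_j),\qquad
x_i\in X,\ i\in\V.
\label{eqn:sys}
\end{equation}
The symbols, including the average $x^*$, are read from the following table.
\begin{center}
\begin{tabular}{l|ccccc}
 & $X$ & $x_i$ & $y_i$ & $x^*$ & $\Gamma(x,y)$\\ \hline
position & $\R^3$ & $\bar p_i$ & $p_i$ & $p^*$ & $y-x$\\
orientation & $SO(3)$ & $\bar R_i$ & $R_i$ & $R^*$ & $x\,\sk(x^Ty)$
\end{tabular}
\end{center}
Every statement in this notation applies to both rows.
Solutions exist for all $t\ge0$, because the first system is affine and the
second is smooth on a compact manifold.

\section{Averaging Performance Analysis}
\label{sec:4}

This section bounds the error between the estimates and the average under the
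hypotheses of \cite[Theorem 1]{HF11}, which are Assumption \ref{ass:1} and the
following.

\begin{assumption}
\label{ass:2}\mbox{}\\
(i) The poses $(p_i,R_i)$, $i\in\V$, are constant.\\
(ii) Some two targets differ both in position and in orientation.\\
(iii) $R^{*T}R_i>0$ for every $i\in\V$.
\end{assumption}

In addition, the initial estimates are required to satisfy
\begin{equation}
R^{*T}\bar R_i(0)>0\quad\forall i\in\V.
\label{eqn:init}
\end{equation}
Let $\phi_h:=\max_{i\in\V}\phi(R^{*T}R_i)$.
Items (ii) and (iii) give $0<\phi_h<2$.

\subsection{Definition of Averaging Performance}

The error of the estimates and the spread of the targets are measured by
\[
U:=\sum_{i\in\V}\psi(x^*,x_i),\qquad \rho:=\sum_{i\in\V}\psi(x^*,y_i),
\]
where $\rho>0$ by Assumption \ref{ass:2}(ii).

\begin{definition}[\cite{HF11}]
\label{def:1}
The estimates $(x_i)_{i\in\V}$ achieve $\varepsilon$-level averaging
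performance if $U(t)\le\varepsilon\rho$ for all $t$ beyond some finite time.
\end{definition}

Reference \cite{HF11} writes the $i$-th terms of $U$ and $\rho$ in the frame
of camera $i$.
This gives the same values, since a rigid change of frame preserves $\psi$.

\subsection{Auxiliary Results}

We now choose a domain $\D$, a constant $\sigma\in(0,1]$ and an individual
energy $F:\D\to[0,\infty)$.
For positions, let
\[
\D:=\R^3,\qquad \sigma:=1,\qquad F(x):=\psi(x^*,x).
\]
For orientations, let
\[
\D:=\{x\in SO(3)\,|\,\psi(x^*,x)<2\},\qquad \sigma:=1-\phi_h/2,\qquad
F(x):=f(\psi(x^*,x)),
\]
where
\begin{equation}
f(s):=\int_0^s\max\Big\{1,\ \frac{\sigma}{1-r/2}\Big\}\,dr,\qquad 0\le s<2.
\label{eqn:f}
\end{equation}
The integrand is continuous and nondecreasing, so $f$ is $C^1$ and convex.
It is at least $1$ and equals $1$ on $[0,\phi_h]$, so $f(s)\ge s$ with
equality on $[0,\phi_h]$.
Moreover, $f(s)\to\infty$ as $s\to2$.

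In both cases, $\D$ is open in $X$ and contains every $y_i$ and $x_i(0)$.
The total energy $H:=\sum_{i\in\V}F(x_i)$ and the energies of the targets
satisfy
\begin{equation}
U\le H,\qquad \sum_{i\in\V}F(y_i)=\rho.
\label{eqn:HU}
\end{equation}

The first lemma describes the effect of one feedback term on $F$.
Here $dF_x$ is the differential of $F$ at $x$.

\begin{lemma}
\label{lem:1}
Under Assumption \ref{ass:2}, all $x,y\in\D$ satisfy
\[
dF_x[\Gamma(x,y)]\le F(y)-F(x)-\sigma\psi(x,y).
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{app:1}.
\end{IEEEproof}

The coefficient $\sigma$ is the same on all of $\D$.
This is why we need not wait for the estimates to approach the average.
The second lemma expresses that the estimates cannot be close to their own
targets and to each other at once.

\begin{lemma}
\label{lem:2}
Under Assumption \ref{ass:1} with $n\ge2$, all $x_1,\dots,x_n\in X$ and $k>0$
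satisfy
\[
\sum_{i\in\V}\psi(x_i,y_i)+\frac1k\sum_{i\in\V}\sum_{j\in\N_i}\psi(x_i,x_j)
\ \ge\ \frac{\rho}{1+kW}.
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{app:2}.
\end{IEEEproof}

\subsection{Averaging Performance}

The two lemmas lead to the following theorem.
Item (ii) is \cite[Theorem 1]{HF11}, and item (i) is the stronger estimate
from which we deduce it.

\begin{theorem}
\label{thm:1}
Let the estimates follow (\ref{eqn:nvmo}) with any $k_e,k_s>0$, and let
Assumptions \ref{ass:1} and \ref{ass:2} and condition (\ref{eqn:init}) hold.

(i) For both positions and orientations, the estimates stay in $\D$, and for
all $t\ge0$
\begin{equation}
U(t)\le H(t)\le\varepsilon^*\rho+\big(H(0)-\varepsilon^*\rho\big)e^{-k_et},
\qquad \varepsilon^*:=1-\frac{\sigma}{1+kW}.
\label{eqn:main}
\end{equation}

(ii) Take any $\epsilon\in(0,1)$ and $c>0$, and put
$\beta:=1-\sqrt{2(\phi_h+c)}$.
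Then the position and orientation estimates achieve $\varepsilon_p$-level and
$\varepsilon_R$-level averaging performance, respectively, where
\begin{align}
\varepsilon_p&=\begin{cases}
1-(1-\epsilon)\big(1-\sqrt{kW}\big)^2&\text{if }k\le1/W,\\
1&\text{otherwise},
\end{cases}
\label{eqn:ep}\\
\varepsilon_R&=\begin{cases}
1-(1-\epsilon)\big(\sqrt\beta-\sqrt{kW}\big)^2
&\text{if }\beta>0\text{ and }k\le\beta/W,\\
1&\text{otherwise}.
\end{cases}
\label{eqn:eR}
\end{align}
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{app:3}.
\end{IEEEproof}

The level $\varepsilon^*$ is below $1$ for every gain ratio.
Thus any amount of mutual feedback ultimately does strictly better than the
value $U=\rho$, obtained when each camera estimates only its own target.
For small $k$, the gain ratio enters $\varepsilon^*$ at order $kW$ instead of
$\sqrt{kW}$.
As $k\to0$, the orientation bound tends to $\phi_h/2$, whereas (\ref{eqn:eR})
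stays at least $\min\{1,\sqrt{2\phi_h}\}$.

For instance, the static example in \cite[Section VI]{HF11} has $W=1$ and
$\beta\approx0.86$, which corresponds to $\phi_h\approx0.01$.
For $k=0.01$, the levels reported there are $0.19$ for positions and $0.31$
for orientations.
Formula (\ref{eqn:main}) gives about $0.010$ and $0.015$.

\section{Conclusions}
\label{sec:5}

This paper has given a short proof of the averaging theorem of \cite{HF11} for
static targets, under its original hypotheses.
A convex barrier energy has put positions and orientations under one
dissipation inequality, and a Cauchy--Schwarz estimate along a spanning tree
has bounded the dissipation from below.
Invariance of the admissible region, an improved ultimate bound and an
exponential transient have then followed from one scalar differential
inequality.

\appendices

\section{Proof of Lemma \ref{lem:1}}
\label{app:1}

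For positions, the claim holds with equality, since
\[
(x-x^*)^T(y-x)=\psi(x^*,y)-\psi(x^*,x)-\psi(x,y).
\]

For orientations, put $A:=R^{*T}x$ and $Q:=x^Ty$, and let
$a:=\psi(x^*,x)=\phi(A)$ and $b:=\psi(x^*,y)=\phi(AQ)$.
The symmetric matrix $B:=I_3-\sym(Q)=\frac12(I_3-Q)^T(I_3-Q)$ is positive
semi-definite with trace $\psi(x,y)$, and $\sk(Q)=Q-I_3+B$.
Hence the derivative of $\psi(x^*,x)=\tr(I_3-R^{*T}x)$ in the direction
$\Gamma(x,y)=x\,\sk(Q)$ is
\begin{equation}
-\tr(A\,\sk(Q))=b-a-\tr(\sym(A)B)\le b-a-(1-a/2)\,\psi(x,y),
\label{eqn:trace}
\end{equation}
where the inequality follows from (\ref{eqn:eig}).
Multiply (\ref{eqn:trace}) by $f'(a)>0$.
The left-hand side becomes $dF_x[\Gamma(x,y)]$.
On the right-hand side, convexity gives $f'(a)(b-a)\le f(b)-f(a)=F(y)-F(x)$,
and (\ref{eqn:f}) gives $f'(a)(1-a/2)\ge\sigma$.
The lemma follows.

\section{Proof of Lemma \ref{lem:2}}
\label{app:2}

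Take a tree and a root $i_0$ attaining the minimum in (\ref{eqn:W}).
For a tree edge $E=\{j,l\}$, write $\psi_E:=\psi(x_j,x_l)$.
The triangle inequality along $P(i)$ reads
\[
\sqrt{\psi(x_{i_0},y_i)}\le\sqrt{\psi(x_i,y_i)}+\sum_{E\in P(i)}\sqrt{\psi_E}.
\]
For $i\ne i_0$, apply the Cauchy--Schwarz inequality
$(\sum_m z_m)^2\le(\sum_m w_m)(\sum_m z_m^2/w_m)$, with weight $1$ on the
first term and weight $kW/d_i$ on each of the other $d_i$ terms. We get
\[
\frac{\psi(x_{i_0},y_i)}{1+kW}\le
\psi(x_i,y_i)+\frac{d_i}{kW}\sum_{E\in P(i)}\psi_E,
\]
which is trivially true for $i=i_0$ as well.

Now sum over $i\in\V$.
The left-hand side is at least $\rho/(1+kW)$, because $x_{i_0}\in X$ and $x^*$
is a minimizer in (\ref{eqn:mean}).
On the right-hand side, each $\psi_E$ has total coefficient at most $1/k$ by
(\ref{eqn:W}).
Distinct tree edges come from distinct arcs of $G$, so
$\sum_E\psi_E\le\sum_{i\in\V}\sum_{j\in\N_i}\psi(x_i,x_j)$.
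The lemma follows.

\section{Proof of Theorem \ref{thm:1}}
\label{app:3}

We first prove (i).
Let $t_1\in(0,\infty]$ be the first time at which some $x_i$ leaves the open
set $\D$.
On $[0,t_1)$, applying Lemma \ref{lem:1} to each term of (\ref{eqn:sys}) and
using (\ref{eqn:HU}) yields
\begin{align*}
\dot H\le{}&k_e(\rho-H)+k_s\sum_{i\in\V}\sum_{j\in\N_i}\big(F(x_j)-F(x_i)\big)\\
&-\sigma k_e\Big(\sum_{i\in\V}\psi(x_i,y_i)
+\frac1k\sum_{i\in\V}\sum_{j\in\N_i}\psi(x_i,x_j)\Big).
\end{align*}
The first double sum vanishes because $G$ is balanced.
Lemma \ref{lem:2} then gives
\[
\dot H\le-k_e(H-\varepsilon^*\rho),
\]
and integration proves (\ref{eqn:main}) on $[0,t_1)$.
In particular, $H$ is bounded there.
A finite $t_1$ is possible only for orientations, and it would force
$\psi(x^*,x_i(t))\to2$ for some $i$, hence $H(t)\to\infty$, as $t\to t_1$.
Therefore $t_1=\infty$.

We next prove (ii).
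Since $\rho>0$, (\ref{eqn:main}) shows that every level
$\varepsilon>\varepsilon^*$ is achieved.
This includes $\varepsilon=1$, so only the first cases of (\ref{eqn:ep}) and
(\ref{eqn:eR}) remain.
Put $\gamma:=1$ for positions and $\gamma:=\beta$ for orientations, so that
$0<kW\le\gamma$ in these cases.
We have $\gamma\le\sigma$, because $\phi_h/2\le\sqrt{2\phi_h}$ for
$\phi_h<2$. Thus
\[
(1-\epsilon)\big(\sqrt\gamma-\sqrt{kW}\big)^2\le\gamma-kW\le\sigma-kW
<\sigma-\frac{\sigma kW}{1+kW}=1-\varepsilon^*,
\]
where the strict inequality uses $\sigma\le1$ and $kW>0$.
Hence $\varepsilon_p$ and $\varepsilon_R$ exceed the corresponding values of
$\varepsilon^*$, which proves the theorem.

\end{document}
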